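# Least squares Monte Carlo gradient projection with more basis functions than paths for stochastic optimal control with expected integral state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient projection method of Wang and Liu, in which the adjoint equation is solved by least squares Monte Carlo with $N$ time steps and $L$ paths. For smooth data and bounded deterministic controls, we prove error bounds for the gradient that do not involve the number of basis functions. For every basis and every $L\ge1$, the bias is at most a constant times the sum of the time step $\Delta t$ and the projection error. The sampling error is $O(L^{-1/2})$ for bounded data or indicator bases, and $O(L^{-1/2+\epsilon})$ otherwise. If the diffusion is controlled, the root mean square bound acquires a factor $\sqrt N$. For uniformly elliptic diffusions and hypercubes of diameter $\tau\le\sqrt{\Delta t}$, the projection term $\tau/\sqrt{\Delta t}$ improves to its square, uniformly in $L$, and this order is attained. Finally, we consider regular, strongly convex problems with linear drift and draw new paths in each iteration. With a suitable step size, $L=N^2$ paths per iteration give first order convergence of the control and the multiplier, in every dimension and for all sufficiently fine hypercubes.

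## 1 Introduction

This paper concerns the number of simulated paths needed to solve a stochastic optimal control problem (SOCP) with expected integral state constraint. Let $W$ be an $r$-dimensional Brownian motion on $[0,T]$. Among deterministic controls $u\in L^2([0,T];\mathbb R^m)$, one minimizes

$$J(u)=\mathbb E\Big[\int_0^T\big(h(y_t)+j(u)\big)\,dt+k(y_T)\Big],\tag{1.1}$$

where the state satisfies

$$dy_t=b(y_t,u)\,dt+\sigma(y_t,u)\,dW_t,\qquad y_0=y^0\in\mathbb R^d,\tag{1.2}$$

and, componentwise,

$$\int_0^T\mathbb E[y_t]\,dt\le\delta\in\mathbb R^d.\tag{1.3}$$

Building on [2], Wang and Liu [1] proposed a gradient projection method for this problem with linear drift. They solve the adjoint backward stochastic differential equation (BSDE) by least squares Monte Carlo (LSMC) [3], with $K$ basis functions and $L$ paths. The gradient is the average of the fitted values over the same paths. Their estimate [1, Theorem 4.7] bounds its error by the time step, the projection error of the basis, and the simulation error of the regression functions. For the last quantity they refer to the general theory of LSMC, and they leave the optimal parameters open [1, Remark 4.8].

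That theory requires many more paths than basis functions. The mean square bound of [4] and [5, Theorem 2] contains the term $NK\log L/L$, and the multistep scheme of [6] retains a term proportional to $K/L$. The hypercubes of size $\Delta t^{3/2}$ prescribed in [1] give $K\sim N^{3d/2}$ on a bounded domain. To make $NK/L$ of order $\Delta t^2$, one then needs $L\gtrsim N^{3+3d/2}$. In optimal stopping such restrictions are known to be real. Polynomial bases can require exponentially many paths [7], and reusing the regression paths creates a look-ahead bias governed by $K/L$ [8].

The method of [1], however, uses only certain in-sample averages of the solution of a linear BSDE. We ask whether overfitting the regression harms these averages at all. Under the smoothness conditions of Assumption 2.1, we obtain three results.

1. **The simulation error of the regression can be removed from the estimate** (Theorem 4.3). For every basis and every $L$, the bias of the gradient is bounded by the time step and the projection error. The sampling term in the mean square error is $1/L$, up to a factor $L^\epsilon$ when unbounded data and non-indicator bases occur together. If the diffusion is controlled, the mean square bound is multiplied by $N$. No relation between $K$ and $L$, no truncation and no condition on Gram matrices is needed. The drift may be nonlinear, and ridge regression is included.

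2. **For hypercubes and uniformly elliptic diffusions, the projection error enters squared** (Theorem 4.4). Cells of size $\Delta t$ therefore suffice in place of $\Delta t^{3/2}$. Example 5.1 shows that this cannot be improved in general.

3. **The control and the multiplier converge at first order with $L=N^2$ in every dimension** (Theorem 4.5 and Corollary 4.6). This holds for sufficiently fine hypercubes and a suitable step size, under the linear drift, convexity and regularity conditions of Assumption 2.2. We draw new Brownian increments in each iteration, whereas Algorithm 1 of [1] keeps them fixed. The iteration with fixed increments is not covered.

Two lines of earlier work are closest to ours. The sample-wise schemes of [9, 10] omit the conditional expectations altogether. They are unbiased, and the factor $N$ for controlled diffusions was identified there. They correspond to the extreme case in which every regression interpolates its data. We do not claim a better order of cost than theirs, although regression can reduce the variance substantially (Example 5.3; compare [11]).

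In reinforcement learning, backward regression is rewritten in terms of forward weights, to which a martingale argument applies [12, 13]. Lemma 4.1 adapts this idea to the adjoint equation. Li and Jiang [13] obtain a bound free of the size of the function class when the class contains the value function. Their bound depends on the realized size of the weights, and its a priori version has dimension-dependent higher order terms. Our main new ingredient is an energy estimate (Lemma 4.2). It bounds the weights a priori for every basis, and it also bounds the total energy that the regressions remove from them. The second bound controls the effect of an imperfect basis. The principle that averages of series estimators have second order bias is familiar in statistics [14]. Theorem 4.4 establishes it through $N$ nested regressions, even when most occupied cells contain a single path.

Section 2 collects the optimality condition and the temporal discretization. Section 3 describes the fully discrete scheme, and Section 4 proves the error estimates. Section 5 contains three examples that can be analyzed by hand.

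## 2 Optimality condition and temporal discretization

We use the following notation.

- $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $L^2([0,T];\mathbb R^m)$. For a random variable, $\|\xi\|_{L^s}=(\mathbb E|\xi|^s)^{1/s}$.
- $\Delta t=T/N$ and $t_n=n\Delta t$. The space $U_N$ consists of the controls with a constant value $u_n$ on each $[t_n,t_{n+1})$, and $\mathcal P$ is the orthogonal projection onto $U_N$.
- $R>0$ is fixed, and $U_N^R=\{u\in U_N:\max_n|u_n|\le R\}$.
- The derivatives $b_y,b_u,\sigma_y,\sigma_u$ are linear maps, and $\top$ denotes the adjoint. Matrices carry the Frobenius inner product.

The functions $b,\sigma,h$ may also depend on $t$. We suppress this argument, which equals $t_n$ in step $n$ of a discrete scheme.

**Assumption 2.1.** The functions $b,\sigma,h,j,k$ are $C^\infty$. Uniformly in $t\in[0,T]$ and $|u|\le R$, all their derivatives grow at most polynomially in $y$, and all derivatives of $b$ and $\sigma$ of positive order in $(y,u)$ are bounded.

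We say that the *data are bounded* if, in addition, $\sigma,h',h'',k',k''$ are bounded for $|u|\le R$. We put

$$\alpha=\sup_{t,\,y,\,|u|\le R}|\sigma_u|,\qquad \kappa_N=1+\alpha^2N .$$

Thus $\kappa_N=1$ when the diffusion is not controlled. Constants $C$ may depend on $T$, $R$, the dimensions, the data and the exponent $\theta$ of Theorem 4.3. They never depend on $N$, $L$, the control, the step size or the bases.

Given $u\in U_N^R$, let $V(t,y)=\mathbb E[\int_t^Th(y_s)ds+k(y_T)\mid y_t=y]$. Primes on $V$ denote derivatives in $y$. The adjoint pair is $(V',V''\sigma)$ evaluated along the state, and the gradient is [1, (2.16) and (3.20)]

$$J'(u)(t)=\mathbb E[F(t,y_t)]+j'(u(t)),\qquad F=b_u^\top V'+\sigma_u^\top(V''\sigma).\tag{2.1}$$

The next assumption is needed only for the convergence of the control and the multiplier. It corresponds to the hypotheses of [1, Theorem 4.2].

**Assumption 2.2.**

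(i) The drift is $b=B(t)y+B_1(t)u+b_0(t)$. Then (1.3) reads $Au\le\delta_0$ for some $\delta_0\in\mathbb R^d$, where
$$Au=\int_0^T\psi^\top B_1u\,dt,\qquad -\psi'=I+B^\top\psi,\quad\psi(T)=0 .$$
The map $A$ is onto $\mathbb R^d$.

(ii) There are $C_1,C_2>0$ such that, for all controls $u,v$ bounded by $R$,
$$\|J'(u)-J'(v)\|\le C_1\|u-v\|,\qquad (J'(u)-J'(v),u-v)\ge C_2\|u-v\|^2 .$$

(iii) The SOCP has a Lipschitz solution $u^*$ with $\max_t|u^*(t)|<R$.

There are finitely many constraints and they are linear. Hence there is a multiplier $\mu^*\in\mathbb R^d$ with

$$J'(u^*)+A^\top\mu^*=0,\qquad \mu^*\ge0,\qquad \mu^*\cdot(Au^*-\delta_0)=0 .\tag{2.2}$$

For $u\in U_N^R$, the semi-discrete scheme of [1] is

$$\begin{aligned}
y_{n+1}&=y_n+b\,\Delta t+\sigma\,\Delta W_{n+1}, &&y_0=y^0,\\
q_n&=\Delta t^{-1}\,\mathbb E_n[p_{n+1}\Delta W_{n+1}^\top],\\
p_n&=\mathbb E_n\big[p_{n+1}+\Delta t\,(h'+b_y^\top p_{n+1}+\sigma_y^\top q_n)\big], &&p_N=k'(y_N).
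\end{aligned}\tag{2.3}$$

Here $\mathbb E_n$ is the conditional expectation at time $t_n$, and the coefficients are evaluated at $(y_n,u_n)$. The variables $p_n,q_n$ are functions of $y_n$, which we denote by the same letters. The semi-discrete gradient $g(u)\in U_N$ is

$$g(u)_n=\mathbb E[b_u^\top p_n+\sigma_u^\top q_n]+j'(u_n).$$

The following lemma uses the classical weak error argument of Talay and Tubaro [15].

**Lemma 2.1.** *Let Assumption 2.1 hold. The functions $p_n,q_n$ and their first derivatives grow at most polynomially, uniformly in $n$, $N$ and $u\in U_N^R$. If the data are bounded, then $p_n$ and $p_n'$ are uniformly bounded. Moreover,*

$$\|J'(u)-g(u)\|\le C\Delta t,\qquad u\in U_N^R.\tag{2.4}$$

*Proof.* Write $\phi=O_*(\epsilon)$ if for each $\ell\ge0$ there are uniform constants $C,\nu$ with $|D^\ell\phi(y)|\le C\epsilon(1+|y|)^\nu$. Let $\mathsf T_{s,t}$ and $\mathsf E_{n,l}$ be the transition operators of (1.2) and of its Euler scheme.

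By the Burkholder–Davis–Gundy and Gronwall inequalities, both processes have moments of all orders that grow polynomially in the starting point. Their derivatives of every positive order in the starting point have uniformly bounded moments. Hence both families of operators preserve $O_*(\epsilon)$.

Let $\phi=O_*(1)$, and let $\mathcal L_t$ be the generator. Dynkin's formula gives $\mathsf T_{s,t}\phi-\phi=O_*(\Delta t)$ for $0\le t-s\le\Delta t$. The control is constant on each step, so a second application gives

$$\mathsf T_{t_n,t_{n+1}}\phi=\phi+\Delta t\,\mathcal L_{t_n}\phi+O_*(\Delta t^2).$$

Taylor's formula for $s\mapsto\mathbb E\phi(y+bs+\sigma W_s)$ gives the same expansion for $\mathsf E_{n,n+1}\phi$. Therefore

$$(\mathsf T_{t_n,t_l}-\mathsf E_{n,l})\phi=\sum_{i=n}^{l-1}\mathsf E_{n,i}\big(\mathsf T_{t_i,t_{i+1}}-\mathsf E_{i,i+1}\big)\mathsf T_{t_{i+1},t_l}\phi=O_*(\Delta t).\tag{2.5}$$

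Put $V_n=\Delta t\sum_{l=n}^{N-1}\mathsf E_{n,l}h+\mathsf E_{n,N}k$. Both $V_n$ and $V(t,\cdot)$ are $O_*(1)$. For bounded data, $V_n'$ and $V_n''$ are bounded. Differentiating $V_n=\Delta t\,h+\mathsf E_{n,n+1}V_{n+1}$ shows that $p_n=V_n'$. Gaussian integration by parts then gives $q_n=(\mathsf E_{n,n+1}V_{n+1}'')\sigma$. This proves the growth statements.

Let $t\in[t_n,t_{n+1})$. By (2.5) and the rectangle rule, $V(t,\cdot)-V_n$ and $V(t,\cdot)-V_{n+1}$ are $O_*(\Delta t)$. Hence
$$b_u^\top p_n+\sigma_u^\top q_n=F(t,\cdot)+O_*(\Delta t).$$
Also $(\mathsf T_{0,t}-\mathsf E_{0,n})F(t,\cdot)=O_*(\Delta t)$. Comparison with (2.1) yields (2.4). ∎

## 3 Fully discrete iterative scheme

### 3.1 The regression step

Take $L$ independent copies $(y_n^\lambda,\Delta W_n^\lambda)$, $1\le\lambda\le L$, of the Euler scheme. From now on, $y_n$, $\Delta W_n$, $p_n$ and $q_n$ denote the arrays of their $L$ values. Products and coefficients act separately for each $\lambda$, whereas an $L\times L$ matrix acts on the index $\lambda$. For arrays $x,z$ we set

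$$\langle x,z\rangle=\frac1L\sum_\lambda x^\lambda\cdot z^\lambda,\qquad |x|_s=\Big(\frac1L\sum_\lambda|x^\lambda|^s\Big)^{1/s},\qquad \|x\|_{4,s}=\big(\mathbb E|x|_s^4\big)^{1/4}.$$

Let $\mathcal F_n$ be generated by all increments up to time $t_n$ and by any auxiliary randomness independent of the increments. We write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. The symbol $\omega_n$ denotes an array of the form $\omega_n^\lambda=C(1+|y_n^\lambda|)^\nu$. All moments of $\omega_n^\lambda$ are uniformly bounded.

**Definition 3.1.** A *regression rule* is a sequence of $\mathcal F_n$-measurable symmetric $L\times L$ matrices $H_{0,n},H_{1,n}$, $0\le n<N$, with eigenvalues in $[0,1]$. It is a *partition rule* if each matrix averages over the blocks of some partition of $\{1,\dots,L\}$.

Least squares regression on a linear space $\Lambda$ of functions of $y_n$ gives such a matrix, namely the orthogonal projection onto $\{\phi(y_n):\phi\in\Lambda\}$. The fitted values are unique even when the coefficients are not. Indicators of hypercubes or of Voronoi cells, the two bases used in [1], give partition rules. Ridge and kernel ridge regression, which add a penalty $\gamma\|\phi\|_\Lambda^2$, are also regression rules.

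The LSMC scheme and gradient of [1, (4.8) and (4.9)] read

$$\begin{aligned}
Q_n&=\Delta t^{-1}H_{1,n}\big(P_{n+1}\Delta W_{n+1}^\top\big),\qquad P_N=k'(y_N),\\
P_n&=H_{0,n}\big(P_{n+1}+\Delta t\,(h'+b_y^\top P_{n+1}+\sigma_y^\top Q_n)\big),\\
J_N'(u)_n&=\frac1L\sum_\lambda\big(b_u^\top P_n+\sigma_u^\top Q_n\big)^\lambda+j'(u_n).
\end{aligned}\tag{3.1}$$

Sums over $n$ run from $0$ to $N-1$ unless indicated otherwise. We measure the projection error by

$$\hat{\mathcal E}^2=\sum_n\langle p_n,(I-H_{0,n})p_n\rangle+\Delta t\sum_n\langle q_n,(I-H_{1,n})q_n\rangle,\qquad \mathcal E_s=\|\hat{\mathcal E}\|_{L^s}.$$

This quantity involves only the exact solution of (2.3). For least squares, it cannot increase when the bases are enlarged.

**Lemma 3.2.** *Let Assumption 2.1 hold and let $s\in\{2,4\}$.*

*(i) For regression on deterministic spaces $\Lambda_{0,n},\Lambda_{1,n}$ with penalty $\gamma\ge0$,*
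$$\mathcal E_s^2\le\sum_n\inf_{\phi\in\Lambda_{0,n}}\Big(\|(p_n-\phi)(y_n^1)\|_{L^s}^2+\gamma\|\phi\|_\Lambda^2\Big)+\Delta t\sum_n\inf_{\phi\in\Lambda_{1,n}}\Big(\|(q_n-\phi)(y_n^1)\|_{L^s}^2+\gamma\|\phi\|_\Lambda^2\Big).$$

*(ii) For indicators of a partition of $\mathbb R^d$ into cells of diameter at most $\tau\le\sqrt{\Delta t}$, we have $\mathcal E_s\le C\tau/\sqrt{\Delta t}$.*

*Proof.* Let $\phi$ be the regression function of an array $x$. The normal equations give $\langle x-Hx,Hx\rangle=\gamma\|\phi\|_\Lambda^2$. Hence
$$\langle x,(I-H)x\rangle=\min_{\phi\in\Lambda}\big(|x-\phi(y_n)|_2^2+\gamma\|\phi\|_\Lambda^2\big).$$
To obtain (i), insert a deterministic $\phi$ and apply Minkowski's inequality in $L^{s/2}$.

For (ii), Lemma 2.1 shows that $p_n$ and $q_n$ oscillate by at most $\tau\omega_n^\lambda$ on the cell containing $y_n^\lambda$. Thus $\hat{\mathcal E}^2\le C\tau^2\sum_n|\omega_n|_2^2$. ∎

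For $s=2$ and $\gamma=0$, the right side of (i) is the projection term of [1, Theorem 4.7].

### 3.2 The gradient projection algorithm

Let Assumption 2.2 hold and put $A_N=A\mathcal P$. The matrices $A_NA_N^\top$ converge to the invertible matrix $AA^\top$, so their inverses are bounded for large $N$. Let $\mathbb P_N$ be the projection onto the convex set $\{u\in U_N^R:Au\le\delta_0\}$.

**Algorithm 1.** Choose $u^0\in U_N^R$ and $\rho>0$. For $i=0,1,2,\dots$:

1. Draw $L$ new Brownian paths and run the Euler scheme with the control $u^i$.
2. Compute $J_N'(u^i)$ from (3.1), using these same paths at every time step.
3. With the positive part taken componentwise, set
$$u^{i+1}=\mathbb P_N\big(u^i-\rho J_N'(u^i)\big),\qquad \mu^i=\big[-(A_NA_N^\top)^{-1}A_NJ_N'(u^i)\big]_+ .$$

The bound $R$ is a safeguard that is inactive at $u^*$. The constraint is evaluated through $\psi$, as in [1, Section 3.2]. For $d=1$, $\mathbb P_N$ agrees with the explicit projection [1, (3.17)] whenever the output of that formula is bounded by $R$. Likewise, $\mu^i$ agrees with the multiplier formula [1, (3.18)] whenever $Au^i=\delta_0$.

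## 4 Error estimates

The arrays $P_n,Q_n$ depend on the future of all paths, and they need not be close to $p_n,q_n$. We therefore do not estimate them. We work with the transpose of the linear recursion (3.1), which is adapted.

### 4.1 The transposed scheme

Fix $u\in U_N^R$ and a deterministic $v\in U_N$. Starting from $Z_0=0$, define

$$\begin{aligned}
X_n&=Z_n+\Delta t\,b_uv_n, &\bar X_n&=H_{0,n}X_n,\\
Y_n&=\sigma_y\bar X_n+\sigma_uv_n, &\bar Y_n&=H_{1,n}Y_n,\\
Z_{n+1}&=\bar X_n+\Delta t\,b_y\bar X_n+\bar Y_n\Delta W_{n+1}.
\end{aligned}\tag{4.1}$$

We put $v_N=0$ and $X_N=Z_N$. All arrays with index $n$ in (4.1) are $\mathcal F_n$-measurable. Let $\hat g\in U_N$ be given by the last line of (3.1) with $p_n,q_n$ in place of $P_n,Q_n$.

**Lemma 4.1.** *For every regression rule,*

$$(J_N'(u)-g(u),v)=(\hat g-g(u),v)+\sum_nD_{n+1}-\sum_n\mathcal R_n,\tag{4.2}$$

*where*

$$\begin{aligned}
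D_{n+1}&=\langle p_{n+1},Z_{n+1}\rangle-\mathbb E_n\langle p_{n+1},Z_{n+1}\rangle,\\
\mathcal R_n&=\langle p_n,(I-H_{0,n})X_n\rangle+\Delta t\,\langle q_n,(I-H_{1,n})Y_n\rangle .
\end{aligned}$$

*Proof.* By (3.1) and the symmetry of $H_{0,n}$,

$$\langle P_n,X_n\rangle+\Delta t\langle Q_n,\sigma_uv_n\rangle=\langle P_{n+1},\bar X_n+\Delta t\,b_y\bar X_n\rangle+\Delta t\langle Q_n,Y_n\rangle+\Delta t\langle h',\bar X_n\rangle .$$

The symmetry of $H_{1,n}$ gives $\Delta t\langle Q_n,Y_n\rangle=\langle P_{n+1},\bar Y_n\Delta W_{n+1}\rangle$. Hence

$$\langle P_n,Z_n\rangle+\Delta t\,\big(J_N'(u)_n-j'(u_n)\big)\cdot v_n=\langle P_{n+1},Z_{n+1}\rangle+\Delta t\langle h',\bar X_n\rangle.\tag{4.3}$$

Next, pair the last two equations of (2.3) with the $\mathcal F_n$-measurable arrays $\Delta t\,\bar Y_n$ and $\bar X_n$. The same computation gives

$$\langle p_n,Z_n\rangle+\Delta t\,\big(\hat g_n-j'(u_n)\big)\cdot v_n=\mathbb E_n\langle p_{n+1},Z_{n+1}\rangle+\Delta t\langle h',\bar X_n\rangle+\mathcal R_n .$$

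Subtract this from (4.3) and sum over $n$. The boundary terms vanish because $Z_0=0$ and $P_N=p_N$. ∎

We introduce

$$[v]=\int_0^T|v|\,dt+\alpha\|v\|,\qquad \mathcal D(v)^2=\sum_n\langle X_n,(I-H_{0,n})X_n\rangle+\Delta t\sum_n\langle Y_n,(I-H_{1,n})Y_n\rangle .$$

The first sum in $\mathcal D(v)^2$ has $N$ terms and no factor $\Delta t$. It is nevertheless bounded, because the regressions cannot remove more energy than the other steps of (4.1) supply.

**Lemma 4.2.** *Let Assumption 2.1 hold. Let $s=2$, or let $s\in\{2,4\}$ for a partition rule. Then*

$$\max_n\|X_n\|_{4,s}^2+\Delta t\sum_n\|Y_n\|_{4,s}^2\le C[v]^2,\tag{4.4}$$

*and the same bound holds for $\bar X_n,\bar Y_n$. For every regression rule,*

$$\|\mathcal D(v)\|_{L^4}\le C[v].\tag{4.5}$$

*Proof.* **Step 1.** For $s\in\{2,4\}$, the second derivative of $x\mapsto|x|_s^4$ in the direction $z$ is at most $12|x|_s^2|z|_s^2$. Suppose that $x$ is $\mathcal F_n$-measurable and $\mathbb E_nz=0$. Taylor's formula gives
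$$\mathbb E|x+z|_s^4\le\mathbb E\big[|x|_s^4+12|x|_s^2|z|_s^2+12|z|_s^4\big].$$
By the Cauchy–Schwarz inequality,

$$\|x+z\|_{4,s}^2\le\|x\|_{4,s}^2+6\|z\|_{4,s}^2.\tag{4.6}$$

The regression matrices are contractions for $|\cdot|_2$. Partition rules are also contractions for $|\cdot|_4$, by Jensen's inequality. Put $a_n=\|X_n\|_{4,s}$ and $a=\max_na_n<\infty$. Then

$$\|Y_n\|_{4,s}\le Ca_n+\alpha|v_n|,\qquad \|\bar Y_n\Delta W_{n+1}\|_{4,s}^2\le C\Delta t\,\|Y_n\|_{4,s}^2.\tag{4.7}$$

Applying (4.6) to the last line of (4.1), we get
$$\|Z_{n+1}\|_{4,s}^2\le(1+C\Delta t)a_n^2+C\alpha^2\Delta t|v_n|^2.$$
The inequality $a_n\le\|Z_n\|_{4,s}+C\Delta t|v_n|$ implies $a_n^2\le\|Z_n\|_{4,s}^2+Ca\,\Delta t|v_n|$. Gronwall's lemma now yields
$$a^2\le C\Big(\alpha^2\|v\|^2+a\int_0^T|v|\,dt\Big).$$
Thus $a\le C[v]$, and (4.4) follows from (4.7).

**Step 2.** By (4.4), the second sum in $\mathcal D(v)^2$ has $L^2$ norm at most $C[v]^2$. For the first sum we use $H_{0,n}^2\le H_{0,n}$ and shift the index:

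$$\sum_n\langle X_n,(I-H_{0,n})X_n\rangle\le\sum_n\big(|X_n|_2^2-|\bar X_n|_2^2\big)\le|X_0|_2^2+\sum_n\big(|X_{n+1}|_2^2-|\bar X_n|_2^2\big).$$

Write $X_{n+1}=\bar X_n+\bar Y_n\Delta W_{n+1}+S_n$, where $S_n=\Delta t\,(b_y\bar X_n+b_uv_{n+1})$ and $b_u$ is evaluated at step $n+1$. By (4.4), $\sum_n\|S_n\|_{4,2}\le C[v]$. Moreover,

$$|X_{n+1}|_2^2-|\bar X_n|_2^2\le2\langle\bar X_n,\bar Y_n\Delta W_{n+1}\rangle+2|\bar X_n|_2|S_n|_2+2|\bar Y_n\Delta W_{n+1}|_2^2+2|S_n|_2^2 .$$

The sum over $n$ of the last three terms has $L^2$ norm at most $C[v]^2$, by the triangle inequality, (4.4) and (4.7). The first terms are martingale differences, and

$$\mathbb E_n\langle\bar X_n,\bar Y_n\Delta W_{n+1}\rangle^2\le\frac{\Delta t}{L^2}\sum_\lambda|\bar X_n^\lambda|^2|\bar Y_n^\lambda|^2\le\Delta t\,|\bar X_n|_2^2\,|\bar Y_n|_2^2 .$$

By (4.4), their sum also has $L^2$ norm at most $C[v]^2$. Since $|X_0|_2\le C[v]$, this proves (4.5). ∎

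### 4.2 Estimates for the gradient

**Theorem 4.3.** *Let Assumption 2.1 hold, let $N,L\ge1$ and $u\in U_N^R$, and take any regression rule. Put $\theta=1$ if the data are bounded or the rule is a partition rule. Otherwise fix any $\theta\in(0,1)$. Then $e=J_N'(u)-g(u)$ satisfies*

$$\|\mathbb Ee\|\le C\mathcal E_2,\tag{4.8}$$

$$\mathbb E(e,v)^2\le C\big(L^{-\theta}+\mathcal E_4^2\big)\|v\|^2\quad\text{for every deterministic }v\in U_N,\tag{4.9}$$

$$\mathbb E\|e\|^2\le C\kappa_N\big(L^{-\theta}+\mathcal E_4^2\big).\tag{4.10}$$

*In addition,*

$$\mathbb E\|J_N'(u)-J'(u)\|\le C\Delta t+C\kappa_N^{1/2}\big(L^{-\theta/2}+\mathcal E_2\big).\tag{4.11}$$

*Proof.* Write (4.2) as $(e,v)=M(v)-\mathcal R(v)$, where $\mathcal R(v)=\sum_n\mathcal R_n$.

**Step 1.** We show that

$$\mathbb EM(v)=0,\qquad \mathbb EM(v)^2\le CL^{-\theta}[v]^2.\tag{4.12}$$

The term $(\hat g-g(u),v)$ is the average of $L$ independent centered variables. By Lemma 2.1, each has $L^2$ norm at most $C\int_0^T|v|\,dt$. So this term satisfies (4.12).

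Given $\mathcal F_n$, the variables $p_{n+1}^\lambda\cdot Z_{n+1}^\lambda$ are independent, since each depends only on its own increment. Omitting $\lambda$, put $\hat y=y_n+b\Delta t$ and $\hat X=\bar X_n+\Delta t\,b_y\bar X_n$. Then

$$p_{n+1}(y_{n+1})\cdot Z_{n+1}-p_{n+1}(\hat y)\cdot\hat X=\big(p_{n+1}(y_{n+1})-p_{n+1}(\hat y)\big)\cdot\hat X+p_{n+1}(y_{n+1})\cdot\bar Y_n\Delta W_{n+1}.$$

The subtracted term is $\mathcal F_n$-measurable, and $y_{n+1}-\hat y=\sigma\Delta W_{n+1}$. Lemma 2.1 therefore gives

$$\mathbb E_nD_{n+1}^2\le\frac{\Delta t}{L}\cdot\frac1L\sum_\lambda\omega_n^\lambda\big(|\bar X_n^\lambda|^2+|\bar Y_n^\lambda|^2\big).$$

We bound the expectation of the last average in three cases.

- For bounded data, $\omega_n$ can be taken constant. The bound is $C(\|X_n\|_{4,2}^2+\|Y_n\|_{4,2}^2)$.
- For a partition rule, the Cauchy–Schwarz inequality gives $C(\|X_n\|_{4,4}^2+\|Y_n\|_{4,4}^2)$.
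- In general, the bound is $\|\max_\lambda\omega_n^\lambda\|_{L^2}(\|X_n\|_{4,2}^2+\|Y_n\|_{4,2}^2)$. For every $\ell\ge2$, the first factor is at most $(L\,\mathbb E(\omega_n^1)^\ell)^{1/\ell}\le C_\ell L^{1/\ell}$.

In each case, summing over $n$ and using (4.4) proves (4.12).

**Step 2.** The matrices $I-H_{0,n}$ and $I-H_{1,n}$ are positive semidefinite. The Cauchy–Schwarz inequality gives

$$|\mathcal R(v)|\le\hat{\mathcal E}\,\mathcal D(v).\tag{4.13}$$

By (4.5) and (4.12),

$$|\mathbb E(e,v)|\le C\mathcal E_2[v],\qquad \mathbb E(e,v)^2\le C\big(L^{-\theta}+\mathcal E_4^2\big)[v]^2.\tag{4.14}$$

Since $[v]\le C\|v\|$, this proves (4.8) and (4.9).

**Step 3.** Let $v^1,\dots,v^{mN}$ be the orthonormal basis of $U_N$ whose elements are supported on one time step and one coordinate. Then

$$\sum_l[v^l]^2=mN\big(\sqrt{\Delta t}+\alpha\big)^2\le C\kappa_N .$$

Summing the second inequality of (4.14) over this basis gives (4.10). Finally, (4.13) implies

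$$\|e\|\le\Big(\sum_lM(v^l)^2\Big)^{1/2}+\hat{\mathcal E}\Big(\sum_l\mathcal D(v^l)^2\Big)^{1/2}.$$

Take expectations, apply the Cauchy–Schwarz inequality, and add (2.4). This gives (4.11). ∎

For instance, suppose that $b,\sigma$ are affine in $y$ and $h,k$ are quadratic. Then $p_n,q_n$ are affine. Least squares on any space containing the affine functions thus gives $\mathbb EJ_N'(u)=g(u)$ exactly, for every $L$.

For hypercubes, Lemma 3.2 bounds the projection term by $C\tau/\sqrt{\Delta t}$. If the noise is nondegenerate, the position of a path within its cell is almost uniform and almost independent of its past. Combined with (4.5), this gives a second factor $\tau/\sqrt{\Delta t}$.

**Theorem 4.4.** *Let Assumption 2.1 hold, let $r=d$, and suppose that $\sigma^{-1}$ exists and is bounded for $|u|\le R$. At each time $t_n$, let $H_{0,n}=H_{1,n}=H_n$ be the regression on the indicators of a deterministic partition of $\mathbb R^d$. Suppose that its cells are Borel sets of positive volume and of diameter at most $\tau\le\sqrt{\Delta t}$. Then, for all $L\ge1$ and $u\in U_N^R$, the estimates (4.8)–(4.10) hold with $\theta=1$ and with $\mathcal E_2,\mathcal E_4$ replaced by $\tau^2/\Delta t$.*

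*Proof.* By (4.12) and Step 3 of the preceding proof, it suffices to split $\mathcal R(v)=\mathcal R'+\mathcal R''$ so that

$$\|\mathcal R'\|_{L^2}\le C\frac{\tau^2}{\Delta t}[v],\qquad \mathbb E\mathcal R''=0,\qquad \|\mathcal R''\|_{L^2}\le CL^{-1/2}[v].\tag{4.15}$$

**Step 1.** The array $\bar X_n$ is constant on each cell, and $\sigma_y,\sigma_u$ are Lipschitz. Hence
$$|(I-H_n)Y_n|_2\le C\tau\big(|\bar X_n|_2+|v_n|\big),\qquad |(I-H_n)q_n|_2\le\tau|\omega_n|_2.$$
Since $I-H_n$ is an orthogonal projection, (4.4) shows that $\Delta t\sum_n\langle q_n,(I-H_n)Y_n\rangle$ has $L^2$ norm at most $C\tau^2[v]$. We put this sum into $\mathcal R'$.

All paths start at $y^0$, so $(I-H_0)p_0=0$. It remains to treat $\langle p_n,(I-H_n)X_n\rangle$ for $n\ge1$.

**Step 2.** Let $\mathcal G_n$ be generated by $\mathcal F_{n-1}$ and by the cells containing $y_n^1,\dots,y_n^L$. Then $\mathcal F_{n-1}\subset\mathcal G_n\subset\mathcal F_n$, and $H_n$ is $\mathcal G_n$-measurable. Given $\mathcal G_n$, the points $y_n^\lambda$ are independent. Each has a density on its cell proportional to

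$$\exp\Big(-\frac{|\sigma^{-1}(z-y_{n-1}^\lambda-b\Delta t)|^2}{2\Delta t}\Big),$$

with $b,\sigma$ evaluated at step $n-1$. For $z$ in this cell, the vector $\sigma^{-1}(z-y_{n-1}^\lambda-b\Delta t)$ is within $C\tau$ of $\Delta W_n^\lambda$. So the exponent oscillates on the cell by at most

$$o_n^\lambda=C\tau\big(|\Delta W_n^\lambda|+\tau\big)/\Delta t .$$

Consequently,

$$\text{the law of }y_n^\lambda\text{ given }\mathcal G_n\text{ dominates }e^{-o_n^\lambda}\text{ times the uniform law on its cell.}\tag{4.16}$$

Let $\pi_n^\lambda$ be the mean of the function $p_n$ under this uniform law. Then $H_n\pi_n=\pi_n$. Put

$$p_n^\circ=\mathbb E[p_n\mid\mathcal G_n],\quad \tilde p_n=p_n-p_n^\circ,\qquad X_n^\circ=\mathbb E[X_n\mid\mathcal G_n],\quad\tilde X_n=X_n-X_n^\circ .$$

The function $p_n$ oscillates by at most $\tau\omega_n^\lambda$ on the cell. Thus $|\tilde p_n^\lambda|\le\tau\omega_n^\lambda$. By (4.16) and $1-e^{-o}\le o$, we also have $|(p_n^\circ-\pi_n)^\lambda|\le\tau\omega_n^\lambda o_n^\lambda$.

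By (4.1), $X_n$ is the sum of an $\mathcal F_{n-1}$-measurable array and $\bar Y_{n-1}\Delta W_n+\Delta t\,b_uv_n$. Both $\Delta W_n^\lambda$ and $b_u$ vary by at most $C\tau$ as $y_n^\lambda$ ranges over its cell. Using $\tau\le\sqrt{\Delta t}$, we conclude that

$$\|p_n^\circ-\pi_n\|_{4,2}\le\frac{C\tau^2}{\sqrt{\Delta t}},\qquad \|\tilde p_n\|_{4,4}\le C\tau,\qquad \|\tilde X_n\|_{4,2}\le C\tau\big(\|Y_{n-1}\|_{4,2}+\Delta t|v_n|\big).\tag{4.17}$$

**Step 3.** Since $(I-H_n)\pi_n=0$,

$$\langle p_n,(I-H_n)X_n\rangle=\langle p_n^\circ-\pi_n,(I-H_n)X_n\rangle+\langle\tilde p_n,(I-H_n)\tilde X_n\rangle+\langle\tilde p_n,(I-H_n)X_n^\circ\rangle .$$

Call these terms $T_{1,n},T_{2,n},T_{3,n}$. In this step the sums run over $1\le n<N$. By the Cauchy–Schwarz inequality, (4.17) and the energy bound (4.5),

$$\Big\|\sum_nT_{1,n}\Big\|_{L^2}\le\Big(\sum_n\|p_n^\circ-\pi_n\|_{4,2}^2\Big)^{1/2}\|\mathcal D(v)\|_{L^4}\le C\frac{\tau^2}{\Delta t}[v].$$

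By (4.17) and (4.4),

$$\Big\|\sum_nT_{2,n}\Big\|_{L^2}\le C\tau^2\sum_n\big(\|Y_{n-1}\|_{4,2}+\Delta t|v_n|\big)\le C\frac{\tau^2}{\Delta t}[v].$$

We add these two sums to $\mathcal R'$ and set $\mathcal R''=\sum_nT_{3,n}$.

The array $(I-H_n)X_n^\circ$ is $\mathcal G_n$-measurable. Given $\mathcal G_n$, the variables $\tilde p_n^\lambda$ are independent and centered. So the $T_{3,n}$ are martingale differences for $(\mathcal F_n)$. Jensen's inequality and (4.4) with $s=4$ give

$$\mathbb ET_{3,n}^2\le L^{-1}\|\tilde p_n\|_{4,4}^2\,\|(I-H_n)X_n^\circ\|_{4,4}^2\le CL^{-1}\tau^2[v]^2 .$$

Since $N\tau^2\le T$, this proves (4.15). ∎

### 4.3 Estimates for the control and the multiplier

**Theorem 4.5.** *Let Assumptions 2.1 and 2.2 hold, let $N$ be sufficiently large, and let $0<\rho\le\rho_0:=C_2/C_1^2$. Take $\theta$ as in Theorem 4.3 and $\eta=\sup_{u\in U_N^R}\mathcal E_4$. Under the hypotheses of Theorem 4.4, one may instead take $\theta=1$ and $\eta=\tau^2/\Delta t$. Then, for all $L\ge1$ and $i\ge0$, Algorithm 1 satisfies*

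$$\mathbb E\|u^i-u^*\|^2\le C\Big(e^{-C_2\rho i/2}+\Delta t^2+\eta^2+\rho\kappa_N\big(L^{-\theta}+\eta^2\big)\Big),\tag{4.18}$$

$$\mathbb E|\mu^i-\mu^*|^2\le C\big(\mathbb E\|u^i-u^*\|^2+\Delta t^2+\eta^2+L^{-\theta}\big).\tag{4.19}$$

*Every $u^i$ with $i\ge1$ satisfies the state constraint (1.3).*

*Proof.* The last statement holds by the definition of $\mathbb P_N$.

**Step 1.** Put
$$w=\mathcal Pu^*+A_N^\top(A_NA_N^\top)^{-1}A(u^*-\mathcal Pu^*).$$
Then $Aw=Au^*$. Since $u^*$ is Lipschitz, $\sup_t|w-u^*|\le C\Delta t$. So $w\in U_N^R$ for large $N$. If $Az\le\delta_0$, then (2.2) gives
$$(J'(u^*),z-w)=\mu^*\cdot(\delta_0-Az)\ge0.$$
This means that $w=\mathbb P_N(w-\rho J'(u^*))$.

**Step 2.** Let $\mathbb E^i$ denote expectation over the randomness drawn in iteration $i$. Write

$$J_N'(u^i)-J'(u^*)=\big(J'(u^i)-J'(w)\big)+\beta+\zeta,\qquad \zeta=J_N'(u^i)-\mathbb E^iJ_N'(u^i).$$

The new paths are independent of $u^i$, so Theorem 4.3 or 4.4 applies conditionally. Together with (2.4) and Step 1, it gives

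$$\|\beta\|\le C(\Delta t+\eta),\qquad \mathbb E^i\|\zeta\|^2\le C\kappa_N\big(L^{-\theta}+\eta^2\big).$$

Let $x=u^i-w-\rho(J'(u^i)-J'(w))$. Assumption 2.2(ii) and $\rho\le\rho_0$ give $\|x\|^2\le(1-C_2\rho)\|u^i-w\|^2$. Since $\mathbb P_N$ is nonexpansive,

$$\begin{aligned}
\mathbb E^i\|u^{i+1}-w\|^2&\le\|x-\rho\beta\|^2+\rho^2\,\mathbb E^i\|\zeta\|^2\\
&\le\Big(1+\frac{C_2\rho}2\Big)\|x\|^2+\Big(1+\frac2{C_2\rho}\Big)\rho^2\|\beta\|^2+\rho^2\,\mathbb E^i\|\zeta\|^2\\
&\le\Big(1-\frac{C_2\rho}2\Big)\|u^i-w\|^2+C\rho\big(\Delta t^2+\eta^2\big)+C\rho^2\kappa_N\big(L^{-\theta}+\eta^2\big).
\end{aligned}$$

Iterating this inequality and using $\|w-u^*\|\le C\Delta t$ proves (4.18).

**Step 3.** By (2.2), $\mu^*=-(A_NA_N^\top)^{-1}A_NJ'(u^*)$ and $\mu^*\ge0$. Hence

$$|\mu^i-\mu^*|\le C\big|A_N\big(J_N'(u^i)-g(u^i)\big)\big|+C\|g(u^i)-J'(u^i)\|+C\|u^i-u^*\| .$$

Each component of $A_N$ is the inner product with a deterministic element of $U_N$ of bounded norm. So (4.19) follows from (4.9) and (2.4). ∎

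**Corollary 4.6.** *Let Assumptions 2.1 and 2.2 hold and let $N$ be sufficiently large. Use the indicators of a grid of hypercubes covering $\mathbb R^d$, of any diameter $\tau\le\Delta t^{3/2}$. If $r=d$ and $\sigma^{-1}$ is bounded, any $\tau\le\Delta t$ is allowed. Let $L\ge1$ and*

$$\rho=\frac{\rho_0}{\kappa_N}\min\Big\{1,\frac L{N^2}\Big\},\qquad i\ge\frac{4\log N}{C_2\rho}.$$

*Then*
$$\mathbb E\|u^i-u^*\|^2\le C\Delta t^2,\qquad \mathbb E|\mu^i-\mu^*|^2\le C\big(\Delta t^2+L^{-1}\big).$$

*Proof.* Lemma 3.2(ii) or Theorem 4.4 gives $\eta\le C\Delta t$, with $\theta=1$. Also $\rho\kappa_N\le\rho_0$ and $\rho\kappa_N/L\le\rho_0/N^2$. Now apply Theorem 4.5. ∎

In particular, if the diffusion is not controlled, $O(\log N)$ iterations with $L=N^2$ paths give first order accuracy for both quantities. Only occupied cells have to be stored. After sorting the paths by cell, one evaluation of (3.1) takes $O(NL)$ operations, whatever the value of $\tau$.

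## 5 Examples

We test the estimates on three problems that can be treated analytically. In all of them $d=m=r=1$, $T=1$ and $h=0$. We write $\overline{\Delta W}_n=L^{-1}\sum_\lambda\Delta W_n^\lambda$.

**Example 5.1 (the order $\tau^2/\Delta t$ is attained).** Let $b=0$, $\sigma=1+u$, $R=1/2$, $y^0=0$, $j=0$ and $k=y^2/2$. Use the cells $[l\tau,(l+1)\tau)$, $l\in\mathbb Z$, with $\tau\le\sqrt{\Delta t}$. We claim that there is an absolute constant $c>0$ such that, for all $N,L\ge2$,

$$\|\mathbb EJ_N'(0)-J'(0)\|\ge c\,\min\{1,L\tau\}\,\frac{\tau^2}{\Delta t}.\tag{5.1}$$

Here $J'(0)=g(0)=1$. For $v=1$, the scheme (4.1) becomes $Z_{n+1}=H_nZ_n+\Delta W_{n+1}$. Hence
$$\mathbb E|Z_N|_2^2=1-\sum_n\mathbb E|(I-H_n)Z_n|_2^2.$$
Summing (4.3) gives $(J_N'(0),1)=\langle y_N,Z_N\rangle\le\frac12(|y_N|_2^2+|Z_N|_2^2)$. Since $\mathbb E|y_N|_2^2=1$,

$$(J'(0)-\mathbb EJ_N'(0),1)\ge\frac12\sum_n\mathbb E|(I-H_n)Z_n|_2^2.\tag{5.2}$$

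Given $\mathcal G_n$, the variables $Z_n^\lambda$ are independent, and $Z_n-y_n$ is $\mathcal F_{n-1}$-measurable. By exchangeability of the paths,

$$\mathbb E|(I-H_n)Z_n|_2^2\ge\mathbb E\big[(1-(H_n)_{11})\operatorname{Var}(y_n^1\mid\mathcal G_n)\big].$$

Let $t_n\ge1/2$. The event $\{|y_{n-1}^1|\le1,\ |\Delta W_n^1|\le\sqrt{\Delta t}\}$ has probability at least $1/4$. On it, $o_n^1\le C$, so (4.16) bounds the conditional variance from below by $c\tau^2$.

On the same event, the cell of $y_n^1$ lies in $[-3,3]$. Given the first path, every other path falls into this cell with probability at least $c\tau$. So at least one does with probability at least $c\min\{1,L\tau\}$, and then $(H_n)_{11}\le1/2$. There are at least $N/3$ indices $n<N$ with $t_n\ge1/2$, and (5.1) follows from (5.2).

Thus, within the range $\tau\le\sqrt{\Delta t}$ and for $L\ge N$, a bias of order $\Delta t$ requires $\tau=O(\Delta t)$.

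**Example 5.2 (the factor $\kappa_N$, and the error of the adjoint).** Let $b=u$, $\sigma=1+\alpha u$, $j=u^2/2$ and $k=y$. Use least squares on any spaces containing the constants. Then $p_n=1$, $q_n=0$ and $\hat{\mathcal E}=0$. The scheme gives
$$P_n=1,\qquad Q_n=\frac{H_{1,n}\Delta W_{n+1}}{\Delta t},\qquad J_N'(u)_n-J'(u)_n=\frac{\alpha\,\overline{\Delta W}_{n+1}}{\Delta t}.$$
Therefore

$$\mathbb E\|J_N'(u)-J'(u)\|^2=\frac{\alpha^2N}{L},\qquad \Delta t\sum_n\mathbb E|Q_n-q_n|_2^2=\frac1L\sum_n\mathbb E\operatorname{rank}H_{1,n}.$$

The first identity shows that the term $\alpha^2N/L$ in (4.10) cannot be removed for any such basis. The second shows that the term $NK/L$ of the general theory is really present in the computed adjoint. For interpolating bases the adjoint error is of order $N$, while the error of the gradient is unchanged.

**Example 5.3 (regression can reduce the variance).** Let $b=u$, $\sigma=\sigma_0y$, $j=u^2/2$ and $k=y$. Again $p_n=1$ and $q_n=0$.

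The sample-wise scheme, $H_{0,n}=H_{1,n}=I$, gives $P_n^\lambda=P_{n+1}^\lambda(1+\sigma_0\Delta W_{n+1}^\lambda)$. Regression on the constants gives $P_n=P_{n+1}(1+\sigma_0\overline{\Delta W}_{n+1})$. Both gradients are unbiased. The variances of $J_N'(u)_0$ are, respectively,

$$\frac{(1+\sigma_0^2\Delta t)^N-1}{L}\qquad\text{and}\qquad\Big(1+\frac{\sigma_0^2\Delta t}{L}\Big)^N-1 .$$

For large $N$ and $L$, these behave like $(e^{\sigma_0^2}-1)/L$ and $\sigma_0^2/L$. So the order $1/L$ is attained, and the choice of basis can change its constant exponentially.

## 6 Conclusion

For smooth data and bounded deterministic controls, the LSMC gradient of [1] satisfies error bounds that do not depend on the number of basis functions. The reason is that the transposed regression scheme is adapted and obeys an energy estimate. The same estimate shows that, for uniformly elliptic diffusions, hypercubes contribute an error of order at most $\tau^2/\Delta t$. Under Assumption 2.2, these bounds give first order convergence of the control and the multiplier with $N^2$ paths per iteration in any dimension.

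The proofs use the linearity of the adjoint equation and the independence of the paths from the current control. Two questions remain open: whether comparable bounds hold when one set of increments serves for all iterations, and whether $\theta=1$ is admissible for unbounded data with general bases.
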